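# How Much Are μ Parents Worth? The Optimal Log(λ) Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log(λ) correction divides the step-size of an evolution strategy by $(\zeta\lambda)^{1/N}$, where $\lambda$ is the population size and $N$ the dimension. This speed can be reached with a single parent, and the known bounds leave room for a much larger exponent with a few parents. We show that no such gain exists on the sphere function. Among all algorithms that see the ranking of the $\mu$ best of $\lambda$ freely chosen points, the optimal convergence ratio is $\frac1N\log\frac\lambda\mu+2\log\mu$, up to an additive $O(1+\log N)$, for all $\mu\le\lambda$. The reason is that almost all branches of the algorithm have negligible probability, however the points are placed. In fixed dimension, the correction with $\zeta$ of order $\mu^{2N-1}$, applied to a deterministic pattern, reaches this ratio on convex quadratic functions of bounded condition number. The limit is fragile: for $N\ge6$, an arbitrarily small smooth perturbation of the sphere, known to the algorithm, raises the exponent from $1/N$ to at least $1/5$ with $2N-4$ parents.

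## 1 Introduction

A parallel evolution strategy (ES) evaluates $\lambda$ points per generation and keeps the $\mu$ best. Teytaud and Teytaud [1] showed that classical step-size rules have a bounded speed-up as $\lambda\to\infty$. As remedies they proposed speculative parallelization, a number of parents capped by the dimension, and the log(λ) correction

$$\sigma\leftarrow\sigma/\max\big(1,(\zeta\lambda)^{1/N}\big),\tag{1}$$

with $\zeta$ tuned by hand. Speculation and Eq. 1 both give a progress per generation of at most $\frac1N\log\lambda+O(1)$. The upper bounds with which they are compared can be $N$ times larger. We therefore ask: **is $1/N$ the right exponent in Eq. 1, and what should $\zeta$ be?**

There is a good reason to expect a larger exponent. Split the population into $N$ islands, let each island scan one coordinate of the sphere function, and keep the best point of each island. These $N$ parents divide the uncertainty by $\lfloor\lambda/N\rfloor$ per generation, so the exponent is $1$. We prove that this cannot be imitated when the parents are the best points of the whole population. For every fixed $\mu$, the optimal exponent on the sphere is $1/N$.

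Section 2 gives the framework and the earlier bounds. Section 3 proves the new upper bound. Section 4 gives matching algorithms, and the optimal order of $\zeta$ when the parents are ranked. Section 5 shows that the bound fails for some functions arbitrarily close to the sphere. Section 6 summarizes and states what is left open.

## 2 Complexity bounds for (μ,λ) algorithms

The unknown optimum $z$ lies in $S=[0,1]^N$, and the sphere function is $f(x)=\|x-z\|^2$. Let $1\le\mu\le\lambda$. At each generation the algorithm chooses $x_1,\dots,x_\lambda\in\mathbb R^N$ as an arbitrary function of its random seed and of the past answers. The points are sorted by fitness, with ties broken by index. The *answer* is:

- in the **full ranking (FR)** case, the ordered list of the indices of the $\mu$ best points;
- in the **selection-based (SB)** case, the set of these indices.

Let $n_\epsilon$ be the least $n$ such that, for every function in the family considered, the point recommended after $n$ generations is within $\epsilon$ of $z$ with probability at least $\frac12$. The *convergence ratio* is

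$$CR=\limsup_{\epsilon\to0}\frac{\log(1/\epsilon)}{n_\epsilon}.$$

Logarithms are natural. The guarantees for our algorithms also hold with $\liminf$.

| Framework | Upper bound from [2,3] | Upper bound here | Reached here |
|---|---|---|---|
| FR | $\min(\frac\mu N,2)\log\lambda$ | $\frac1N\log\frac\lambda\mu+2\log\mu$ | the same |
| SB, $N\le2$ | $\min(\frac\mu N,1+\frac1N)\log\lambda$ | $\frac1N\log\frac\lambda\mu+\log\mu$ | the same |
| SB, $N\ge3$ | $\min(\frac\mu N,1+\frac1N)\log\lambda$ | $\frac1N\log\lambda+\log\mu$ | $\frac1N\log\frac\lambda\mu+\log\mu$ |

**Table 1.** Convergence ratios on the sphere function, up to additive terms depending only on $N$. In the SB rows, the last column assumes that $\lambda/\mu$ exceeds a constant depending on $N$.

The earlier bounds come from $CR\le\frac1N\log K$, where the *branching factor* $K$ is the number of possible answers [2,3]. Counting more carefully cannot give our result. For fixed $N$ and $\mu$, the largest possible $K$ has order $\lambda^{\min(\mu,\lceil N/2\rceil)}$, by the worst-case bounds for Voronoi diagrams [4,5]. For $\mu\ge N/2$, the branching factor thus overestimates the coefficient of $\log\lambda$ by a factor $\lceil N/2\rceil$.

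The choice of $\mu$ for large $\lambda$ has been studied for particular algorithms that average the selected points [6,7]. The case $\mu=1$ also appears as optimization from multiway preferences, where logarithmic speed-ups and limits are known [8,9].

On the geometric side, Voronoi diagrams of uniform random points in a ball have linear expected size [10], and small diagrams exist for approximating the distance to the $\mu$-th nearest point [11]. Here the points are arbitrary, the diagram is exact, and only the optimum is random. Our proof uses the random sampling idea of Clarkson and Shor [4]. We replace the usual triangulation, which may have too many simplices, by one random simplex in each region.

## 3 Most branches are almost never taken

In this section the fitness is the sphere function. Given a population, write $i\prec_z j$ if $x_i$ is ranked before $x_j$ when the optimum is $z$. The difference $\|x_i-z\|^2-\|x_j-z\|^2$ is affine in $z$, so each set $\{z:i\prec_zj\}$ is convex. The set of all $z$ that give one answer is therefore convex; we call it a *cell*.

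We say that $a\in[1,2N]$ is a *counting exponent* if every population of $m\ge\mu$ points has at most $m^a$ cells of positive volume. The following values are known. Recall that $k$ hyperplanes cut $\mathbb R^N$ into at most $(k+1)^N$ regions.

- **FR: $a=2N$.** There are at most $\binom m2$ bisecting hyperplanes.
- **SB: $a=N+1$.** Choose the $\mu$-th best point. Its bisectors with the other $m-1$ points then determine the answer.
- **SB with $N\le2$: $a=N$.** On the line, the selected positions are consecutive. In the plane, the order-$\mu$ Voronoi diagram of $m$ points in general position has at most $(2\mu-1)m-\mu^2+1\le m^2$ cells [12]. Degenerate populations satisfy the same bound. Indeed, an answer is determined by its multiset of positions, and at a generic $z$ a small perturbation of the population selects points coming from the same multiset.

The next theorem says that this counting is needed only for about $\mu$ points. The rest of the population contributes a single factor $\lambda/\mu$.

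**Theorem 1. (Entropy of one generation.)** *Consider any $\lambda$ points and any counting exponent $a$. Let $Z$ be uniform in a convex body $W\subset\mathbb R^N$, and let $p(z)$ be the probability that $Z$ lies in the cell of $z$. Put*

$$A=\log\frac\lambda\mu+a\log(4N\mu)+2N\log N,\qquad b=N+a+2.$$

*Then, for $0<\eta\le\frac12$,*

$$P\Big(\log\frac1{p(Z)}>A+b\log\frac1\eta\Big)\le14\eta.\tag{2}$$

*In particular, the entropy of the answer satisfies*

$$E\log\frac1{p(Z)}\le h:=\log\frac\lambda\mu+a\log\mu+N(4\log N+21).\tag{3}$$

**Remark:** For fixed $N$, Eq. 2 shows that 99% of any convex body is covered by $O(\lambda\mu^{a-1})$ cells. For fixed $\mu\ge N/2$ this is linear in $\lambda$, although the number of cells can have order $\lambda^{\lceil N/2\rceil}$.

The proof uses the following lemma.

**Lemma 1.** *Let $V\subset\mathbb R^N$ be a bounded convex set of positive volume, and let $0<\eta\le\frac12$. There is a random simplex $D\subset V$ such that:*

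- *$\operatorname{vol}D\ge(\eta/N^2)^N\operatorname{vol}V$;*
- *each vertex of $D$, and also a uniform point of $D$, has density at most $1/((1-\eta)\operatorname{vol}V)$.*

*Proof.* Let $\Delta$ be a simplex of maximal volume in the closure of $V$. By maximality, the barycentric coordinates of any point of $V$ with respect to $\Delta$ are at most $1$. These inequalities define a translate of $-N\Delta$, which gives the classical bound $\operatorname{vol}\Delta\ge N^{-N}\operatorname{vol}V$.

Put $s=\eta/N$, draw $Y$ uniformly in the interior of $V$, and set $D=(1-s)Y+s\Delta\subset V$. Its volume is $s^N\operatorname{vol}\Delta$. If $w\in\Delta$ is fixed, or random and independent of $Y$, then $(1-s)Y+sw$ has density at most $(1-s)^{-N}/\operatorname{vol}V$. Finally, $(1-s)^N\ge1-\eta$. ∎

*Proof of Theorem 1.* Normalize volumes so that $\operatorname{vol}W=1$. Set

$$m=\frac{4N\mu}\eta,\qquad v=e^{-A}\eta^b=\eta\cdot\frac{\eta\mu}\lambda\cdot\Big(\frac\eta{N^2}\Big)^N m^{-a}.$$

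We must show that $B=\{z\in W:p(z)<v\}$ has volume at most $14\eta$.

*Step 1: sampling.* Form a set $R$ by keeping each index independently with probability $1/(\mu+1)$. Cut $W$ into convex *pieces* according to which member of $R$ is ranked first. If $R$ is empty, $W$ is the only piece. The expected number of pieces is at most $1+\lambda/(\mu+1)\le2\lambda/\mu$.

Let $J(z)$ be the set of indices ranked at $z$ before all members of $R$. For fixed $z$ and $k\le\lambda$, we have $P(|J(z)|\ge k)=(\mu/(\mu+1))^k$. Hence

$$E|J(z)|\le\mu,\qquad P(|J(z)|\ge\mu)\ge1/e.\tag{4}$$

Let $B_R=\{z\in B:|J(z)|\ge\mu\}$. Since $B$ does not depend on $R$, Eq. 4 gives

$$\operatorname{vol}B\le e\,E\operatorname{vol}B_R.\tag{5}$$

*Step 2: few points matter in a simplex.* Fix $R$. For a simplex $D$ contained in a piece, let $J(D)$ be the union of the sets $J(w)$ over the vertices $w$ of $D$. We claim that $J(z)\subset J(D)$ for all $z\in D$.

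This is clear if $R$ is empty. Otherwise, let $j$ be the first member of $R$ on the piece, and let $i\notin J(D)$, $i\ne j$. Then $j$ precedes $i$ at every vertex of $D$, and so, by convexity, everywhere on $D$. The claim follows.

For $z\in D\cap B_R$, the $\mu$ best indices belong to $J(z)$, hence to $J(D)$. The answer at $z$ is therefore the answer of the subpopulation $J(D)$. Thus, up to a null set, $D\cap B_R$ is covered by at most $|J(D)|^a$ cells, each of volume less than $v$ in $W$. Consequently,

$$|J(D)|\le m\quad\Longrightarrow\quad\operatorname{vol}(D\cap B_R)\le m^av.\tag{6}$$

*Step 3: large pieces.* Let $V$ be a piece of volume at least $\eta\mu/\lambda$. Draw $D\subset V$ by Lemma 1, and let $U$ be uniform in $D$. The choice of $v$ gives $m^av\le\eta\operatorname{vol}D$.

The $N+1$ vertices of $D$ have densities at most $2/\operatorname{vol}V$, and $2(N+1)/m\le\eta/\mu$. By Eq. 6 and Markov's inequality,

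$$P(U\in B_R)\le\eta+P(|J(D)|>m)\le\eta+\frac{\eta}{\mu\operatorname{vol}V}\int_V|J(z)|\,dz.$$

The density bound for $U$ gives

$$\frac{\operatorname{vol}(V\setminus B_R)}{\operatorname{vol}V}\ge(1-\eta)P(U\notin B_R)\ge1-\eta-P(U\in B_R).$$

Together these inequalities yield

$$\operatorname{vol}(V\cap B_R)\le2\eta\operatorname{vol}V+\frac\eta\mu\int_V|J(z)|\,dz.\tag{7}$$

*Step 4: summation.* The pieces of volume less than $\eta\mu/\lambda$ have expected total volume at most $2\eta$. Sum Eq. 7 over the other pieces, average over $R$, and use Eq. 4. We get $E\operatorname{vol}B_R\le5\eta$. Since $5e<14$, Eq. 5 proves Eq. 2.

Integrating this tail bound gives $E\log(1/p(Z))\le A+b(1+\log14)$. As $a\le2N$ and $b\le5N$, Eq. 3 follows. ∎

**Theorem 2. (Upper bound on the convergence ratio.)** *Let $a$ be a counting exponent. On the sphere function, every $(\mu,\lambda)$ algorithm satisfies*

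$$CR\le\frac1N\log\frac\lambda\mu+\frac aN\log\mu+4\log N+21.$$

*Proof.* Fix the seed and draw the optimum $Z$ uniformly in $S$. Let $W_n$ be the set of optima in $S$ that give the same first $n$ answers as $Z$. This set is convex, and almost surely has positive volume. Given these answers, $Z$ is uniform in $W_n$ and the next population is fixed.

Theorem 1 therefore applies to $X_n=\log(\operatorname{vol}W_{n-1}/\operatorname{vol}W_n)$. Given the past, $X_n$ has mean at most $h$. By Eq. 2, its conditional second moment is at most some $\Gamma$ depending only on $N,\mu,\lambda$. Chebyshev's inequality, applied to the martingale obtained by centering the $X_n$, shows that with probability at least $\frac34$,

$$\operatorname{vol}W_n\ge\exp(-nh-2\sqrt{n\Gamma}).$$

At most $\exp(nh+2\sqrt{n\Gamma})$ sequences of answers have such a large volume. Each leads to one recommendation, which is within $\epsilon$ of a set of optima of volume at most $(2\epsilon)^N$. Averaging over the seed, we obtain for $n=n_\epsilon$

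$$\tfrac12\le\tfrac14+(2\epsilon)^N\exp(nh+2\sqrt{n\Gamma}).$$

Letting $\epsilon\to0$ gives $CR\le h/N$. ∎

**Remark:** In an elitist $(\mu+\lambda)$ algorithm, the old parents are determined by the seed and the past answers. The same bound therefore holds with $\lambda+\mu$ in place of $\lambda$.

## 4 Reaching the optimal speed-up

The term $\frac1N\log\frac\lambda\mu$ is obtained by finding which of about $\lambda/\mu$ regions contains the optimum. The term $2\log\mu$ is obtained from the ranking inside this region, because $m$ points can have about $m^2$ evenly spaced midpoints. We use a standard additive basis,

$$T_m=\{i/m^2:0\le i<m\}\cup\{j/m:|j|\le3m\}\subset[-3,3],$$

where $i,j$ are integers. It has at most $7m$ elements.

**Lemma 2.** *Let $q,q'$ be strictly convex parabolas, with the minimizer of $q$ in $[-1,1]$. If both are non-decreasing along the same ordering of $T_m$, then their minimizers differ by at most $1/(2m^2)$.*

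*Proof.* Every number $k/(2m^2)$ with $k$ an integer and $|k|\le3m^2$ is the midpoint of two distinct elements of $T_m$. For $k\ne0$ write $k=i+jm$; for $k=0$ use $\pm1/m$.

If the midpoint of $s<t$ is strictly below the minimizer of $q$, then $q(t)<q(s)$. Hence $q'(t)\le q'(s)$, and the minimizer of $q'$ is at least this midpoint. The symmetric statement holds for midpoints above. Apply both to the nearest midpoints strictly on each side. ∎

In all constructions below, unused individuals are placed so far away that they are ranked last.

### 4.1 The sphere function in every dimension

**Theorem 3. (Tightness for full ranking.)** *For all $N\ge1$ and $1\le\mu\le\lambda$, the supremum $CR^*$ of the convergence ratios of FR algorithms on the sphere function satisfies*

$$-2\log N-13\ \le\ CR^*-\Big(\frac1N\log\frac\lambda\mu+2\log\mu\Big)\ \le\ 4\log N+21.$$

*Proof.* The upper bound is Theorem 2. For the lower bound, we maintain an axis-parallel box containing $z$. At each generation we cut it along a coordinate $r$, chosen cyclically.

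If $\mu<147N$, cut the box into $\lambda$ equal slabs and evaluate their centers. The best center identifies a slab containing $z$. This gives $CR\ge\frac1N\log\lambda$, which suffices because $2\log147<13$.

Otherwise, put $m=\lfloor\mu/(147N)\rfloor$ and cut the box into $M=\lfloor\lambda/\mu\rfloor$ equal slabs. Let $\delta_1,\dots,\delta_N$ be the sides of a slab, and let $\delta_s$ be the smallest. Define

$$v_s=\delta_se_s,\qquad v_k=\delta_se_s+\frac{\delta_s^2}{\delta_k}e_k\quad(k\ne s).$$

For each slab, with center $c$, evaluate the cluster of points $c+tv_k$, where $t\in T_m$ and $1\le k\le N$. This uses at most $7NmM\le\lambda$ points. Writing $u_k=(z_k-c_k)/\delta_k$, we have

$$\|c+tv_k-z\|^2=\|c-z\|^2+\delta_s^2(\theta_kt^2-2t\varphi_k).\tag{8}$$

Here $\theta_s=1$ and $\varphi_s=u_s$. For $k\ne s$, $\theta_k=1+\delta_s^2/\delta_k^2\in[1,2]$ and $\varphi_k=u_s+u_k$.

Let $c^*$ be the center of a slab containing $z$. In this slab $|\varphi_k|\le1$, so the whole cluster has fitness at most $\|c^*-z\|^2+24\delta_s^2$. In a slab $d\ge1$ positions away,

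$$\|c-z\|^2-\|c^*-z\|^2\ge\delta_r^2d(d-1),\qquad|\varphi_k|\le d+1.$$

Every point of that cluster thus has fitness at least $\|c^*-z\|^2+\delta_s^2\big(d(d-1)-6(d+1)\big)$. The last bracket exceeds $24$ for $d\ge11$. So at most $21$ clusters, including that of $c^*$, compete with the cluster of $c^*$. They contain at most $147Nm\le\mu$ points, and the answer therefore ranks the whole cluster of $c^*$.

Suppose that $z'$ gives the same answer, and define $u'_k,\varphi'_k$ relative to $c^*$. Lemma 2, applied to Eq. 8, gives $|\varphi_k-\varphi'_k|\le\theta_k/(2m^2)$. Hence $|u_k-u'_k|\le2/m^2$ for every $k$. The optima compatible with the answer thus fit in a box with sides $2\delta_k/m^2$.

In $N$ generations, every side is divided by $M(m^2/2)^N$. Since $M\ge\lambda/(2\mu)$ and $m\ge\mu/(294N)$,

$$CR\ge\frac1N\log\frac\lambda\mu+2\log\mu-2\log N-\log(4\cdot294^2).$$

The last logarithm is less than $13$. ∎

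### 4.2 The log(λ) correction for quadratic functions

We now allow an unknown Hessian, and obtain an algorithm whose step-size rule is exactly Eq. 1. Let $Q_\kappa$ be the family of functions $f(x)=(x-z)^TH(x-z)$, where $H$ is symmetric with eigenvalues in $[1,\kappa]$. Put $\beta=2$ in the FR case and $\beta=1$ in the SB case.

**Theorem 4. (The value of ζ.)** *There are $\zeta_0,C_0>0$, depending only on $N$ and $\kappa$, with the following property. Let $\mu\le\lambda$, and in the SB case assume $\lambda\ge C_0\mu$. Put*

$$\zeta=\zeta_0\,\mu^{\beta N-1}.$$

*There is a pattern $\Pi$ of $\lambda$ points such that, for every $f\in Q_\kappa$ with $\|z-c\|_\infty\le\sigma$, the answer on the population $c+\sigma\Pi$ determines a point $c'$ with*

$$\|z-c'\|_\infty\le\sigma/\max\big(1,(\zeta\lambda)^{1/N}\big).$$

*Iterating gives $CR\ge\frac1N\log\frac\lambda\mu+\beta\log\mu+\frac1N\log\zeta_0$ on $Q_\kappa$.*

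*Proof.* Constants in this proof depend only on $N$ and $\kappa$. If $\zeta\lambda\le1$, take $c'=c$. It remains to reduce $\sigma$ by a constant multiple of $(\lambda/\mu)^{1/N}\mu^\beta$. Choose integers

$$C_1\ge2N(2\sqrt{17\kappa N}+1)^N,\qquad L\ge\sqrt\kappa(\sqrt N+C_1)+5.$$

Put $C_0=2N(4L+4)^N$ and $m=\lfloor\min(\mu/C_1,\lambda/C_0)\rfloor$. In the SB case, $m=\lfloor\mu/C_1\rfloor$.

*The case $m=0$.* Here $\mu$ is bounded by a constant. Put $k=\lfloor\lambda^{1/N}\rfloor$. If $k<\mu$, then $\lambda$ is bounded too, and $\zeta\lambda\le1$ for small $\zeta_0$. Otherwise, rescale the current box to $[0,k]^N$ and evaluate the centers of its unit cubes. At least $\mu$ of them are within $\sqrt N+\mu$ of $z$. Any selected point is then within $\sqrt\kappa(\sqrt N+\mu)$ of $z$, and can serve as $c'$.

*The pattern for $m\ge1$.* Put $\Lambda=(\lambda/(2Nm))^{1/N}\ge4L+4$ and $M=\lfloor\Lambda\rfloor-2L-1\ge\Lambda/2$. Rescale the current box to $[0,M]^N$.

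Consider all axis-parallel lines through integer points. On each line, take the points of $[-L,M+L]^N$ whose running coordinate belongs to $\mathbb Z+T_m$ in the FR case, or to $\frac1m\mathbb Z$ in the SB case. Both sets have at most $2m$ points per period. The population therefore has at most $2Nm(M+2L+1)^N\le\lambda$ points.

Points with $f\le17\kappa N$ lie within $\sqrt{17\kappa N}$ of $z$. There are at most $C_1m\le\mu$ of them, so all are selected.

*Line minimizers.* Let $w$ be a vertex of a unit cube of the grid in $[0,M]^N$ that contains $z$. The parabola $t\mapsto f(w+te_k)$ is minimal at

$$t_k(w)=-\big(H(w-z)\big)_k/H_{kk}.$$

Since $f\ge0$, $f(w)\le\kappa N$ and $1\le H_{kk}\le\kappa$, we have $|t_k(w)|\le\sqrt{\kappa N}$. Moreover, $f\le17\kappa N$ on the part of the line within distance $4$ of its minimizer. This part lies in $[-L,M+L]^N$, and all population points on it are selected.

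Let $f'\in Q_\kappa$ give the same answer, with corresponding $H'$, $z'$ and $t'_k$. We claim that

$$|t_k(w)-t'_k(w)|\le m^{-\beta}.\tag{9}$$

In the FR case, the selected points of the line include a translate $n+T_m$, where $n$ is the integer part of the running coordinate of the minimizer. Lemma 2 gives Eq. 9.

In the SB case, the line carries $2C_1m+1>\mu$ points within distance $C_1$ of $w$. They have fitness at most $\kappa(\sqrt N+C_1)^2$, so every selected point is within $L-5$ of $z$. Let $s_1\le s_2$ be the extreme selected coordinates on the line. The points at $s_1-1/m$ and $s_2+1/m$ then belong to the population and are not selected. Compare $s_1$ with $s_2+1/m$, and $s_2$ with $s_1-1/m$. For both $f$ and $f'$, these comparisons place the line minimizer within $1/(2m)$ of $(s_1+s_2)/2$. This gives Eq. 9.

*Locating the optimum.* The function $t_k-t'_k$ is affine, and $z$ is a convex combination of the vertices $w$. Hence Eq. 9 holds at $z$, where $t_k(z)=0$. It follows that $\|H'(z-z')\|_\infty\le\kappa m^{-\beta}$, and so

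$$\|z-z'\|\le\kappa\sqrt N\,m^{-\beta}.$$

Take for $c'$ the optimum of any $f'\in Q_\kappa$ compatible with the answer. The half-side $M/2$ is divided by at least $Mm^\beta/(2\kappa\sqrt N)$. This proves the theorem, since $M\ge\frac12(\lambda/(2N\mu))^{1/N}$ and $m\ge\mu/(2\max(C_0,C_1))$. ∎

**Remark:** The family $Q_\kappa$ contains the sphere functions. By Theorem 2, no algorithm can therefore sustain Eq. 1, with error of order $\sigma$, for a $\zeta$ of larger order than $\mu^{2N-1}$. For SB algorithms with $N\le2$ and $\lambda\ge C_0\mu$, the optimal order is likewise $\mu^{N-1}$.

## 5 Smooth convex functions don't all obey this limit

Theorem 1 uses the fact that fitness differences are affine in $z$. Smoothness and strong convexity cannot replace this property. On the function below, global selection does imitate the islands of the introduction.

**Theorem 5. (A faster function near the sphere.)** *Let $N\ge6$ and fix $\mu\ge2N-4$. There is a compactly supported $C^\infty$ function $\psi\ge0$, vanishing near $0$, such that for every sufficiently small $\gamma>0$:*

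- *$F(x)=\|x\|^2+\gamma\psi(x)$ is strongly convex, with minimum at $0$;*
- *on the family $F(\cdot-z)$, $z\in S$, an SB algorithm that knows $F$ has $CR\ge\frac15\log\lambda-O(1)$ as $\lambda\to\infty$.*

*Proof.* Write $\mathbb R^N=\mathbb R^{N-2}\times\mathbb R^2$. Choose distinct unit vectors $\omega_1,\dots,\omega_{N-2}\in\mathbb R^2$ and put $p_k=(0,\rho\omega_k)$. Take $\rho$ so large that the balls $B(p_k,2)$ are disjoint and at distance more than $\sqrt N$ from $0$. Let $\chi_k\ge0$ be smooth, supported in $B(p_k,2)$, and equal to $1$ on $B(p_k,1)$. Define

$$\psi(x)=\sum_{k=1}^{N-2}\chi_k(x)\,x_k^2,$$

where $x_k$ is the $k$-th coordinate of $x$. The Hessian of $\psi$ is bounded, which gives the first assertion.

Let $q=\lfloor\lambda/\mu\rfloor$, and assume $q>4\mu$. The algorithm maintains a box in $S$ containing $z$, and uses two kinds of generations.

*Coordinate step.* For $x\in S$ we have $F(x-z)=\|x-z\|^2$. Cut the box into $\lambda$ equal slabs along one coordinate and evaluate their centers. The $\mu$ selected slabs are consecutive and their union contains $z$. This divides one side by $\lambda/\mu\ge q$.

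*Island step.* Let $c$ be the center of the box, and write $z-c=(y,w)$. Suppose that the box guarantees $\|y\|_\infty\le\delta$ and $\|w\|\le\tau$, where $\delta$ is small and

$$\tau\le\frac{\gamma\ell^2}{16\rho},\qquad\ell=\frac{2\delta}q.\tag{10}$$

Island $k$, for $1\le k\le N-2$, consists of the $q+1$ points

$$x=c+\Big(\frac{\gamma t}{1+\gamma}e_k,\ \rho_t\omega_k\Big),\qquad\rho_t=\Big(\rho^2+\frac{\gamma t^2}{1+\gamma}\Big)^{1/2},$$

for $t=-\delta,-\delta+\ell,\dots,\delta$. The total number of points is $(N-2)(q+1)\le\lambda$. For small $\delta$ we have $x-z\in B(p_k,1)$ and $\rho_t\le2\rho$. Expanding the squares gives

$$F(x-z)=\big(\|z-c\|^2+\rho^2\big)+\gamma(y_k-t)^2-2\rho_t\langle\omega_k,w\rangle.$$

The first term is common to all points, and we discard it. By Eq. 10, the last term is at most $\gamma\ell^2/4$ in absolute value.

Each island then has a point of value at most $\gamma\ell^2/2$. Every point with $|y_k-t|\ge\ell$ has value at least $3\gamma\ell^2/4$, and at most $2(N-2)\le\mu$ points have $|y_k-t|<\ell$. Hence every island has a selected point.

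Each island also has $\mu$ points with $|y_k-t|\le\mu\ell$. Every selected point therefore satisfies $(y_k-t)^2\le(\mu^2+\frac12)\ell^2$, and so $|y_k-t|\le2\mu\ell$. This one generation locates all $N-2$ coordinates of $y$, and divides $\delta$ by $q/(4\mu)$.

*Schedule.* Finitely many coordinate steps make $\delta$ small and establish Eq. 10. After that, follow each island step by two coordinate steps on each of the last two coordinates. These four steps divide $\tau$ by at least $q^2$, which restores Eq. 10. The error bound is thus divided by $q/(4\mu)$ every five generations, and $CR\ge\frac15\log(q/(4\mu))$. ∎

## 6 Conclusion

We have obtained three results. First, on the sphere function, the answer of one generation has entropy at most $\log\lambda+O(1)$ for fixed $N$ and $\mu$, although the branching factor can have order $\lambda^{\lceil N/2\rceil}$. The exponent $1/N$ of the log(λ) correction is therefore optimal for every bounded number of parents, whatever the sampling, recombination or memory of the algorithm.

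Second, the optimal FR convergence ratio on the sphere is $\frac1N\log\frac\lambda\mu+2\log\mu$, within $O(1+\log N)$. In fixed dimension, the optimal $\zeta$ has order $\mu^{2N-1}$. For $\mu=\lambda^\alpha$, the best coefficient of $\log\lambda$ is $2\alpha+(1-\alpha)/N$, so exceeding $1/N$ requires a number of parents that grows like a power of $\lambda$.

Third, for $N\ge6$ and $\mu\ge2N-4$, this limit can be broken by an arbitrarily small smooth perturbation of the sphere that is known to the algorithm.

Two points remain open. For SB algorithms with $N\ge3$ we have determined the dependence on $\lambda$, but our bounds differ by $\frac1N\log\mu$. By Theorem 2, any better count of the cells of higher-order Voronoi diagrams would narrow this gap. Also, our matching algorithms use designed patterns with large constants, and we have not shown that Gaussian mutations reach the same ratios.
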